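# Data-Free Model Merging Is Asymptotically Lossless for Wide Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can fine-tuned experts be combined, from their weights alone, into one network of the same size that behaves like every expert on that expert's task? We prove that they can, for wide deep ReLU networks. The experts are trained by mini-batch SGD with different, undisclosed hyperparameters. The tasks are arbitrary binary problems with separated supports and classes, and they may conflict strongly. The merging rule is a closed-form non-linear formula already used in practice. (i) In the kernel scaling, the test-time discrepancy between the merged network and the experts vanishes polynomially in the width and the sampling noise. The excess risk obeys an explicit trade-off in the training length. (ii) The discrepancy also vanishes for deep residual networks in the feature-learning scaling. (iii) On three explicit tasks, task arithmetic with oracle coefficients and every bounded entrywise rule, including TIES and DARE, keep a constant risk as the width grows.

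**Index Terms:** Model merging, task interference, excess risk, wide networks, feature learning.

## I. Introduction

Fine-tuning one checkpoint on many tasks produces many experts. Model merging folds them back into a single network without using data. The basic question is: *must anything be lost in doing so?*

Li et al. [1] ask for a theory that handles heterogeneous fine-tuning hyperparameters, explains the advantage of non-linear merging, and predicts how the error scales. They bound the excess risk of weight averaging through stability. Their bound contains a heterogeneity term that decays with neither sample size nor width. Their argument for non-linear methods compares upper bounds, which cannot separate the methods themselves.

We use structure that a general smooth loss lacks. In a wide ReLU network, the update of a hidden layer determines which input directions of that layer matter for the task. The same layer can also apply different updates on different tasks' inputs. Our contributions, summarized in Table I, follow from these two facts.

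- **Lossless merging at a polynomial rate (Theorem 1).** At any fixed depth, a closed-form rule reproduces every expert's logits on test inputs. The result concerns the actual non-convex training run, and the sample sizes may far exceed the width.
- **An excess risk bound that tends to zero (Theorem 2).** The merged model is Bayes consistent, so joint training on pooled data has no advantage in the limit.
- **Lossless merging with feature learning (Theorem 3).** The rule also works when every block of a residual network changes its features by order one.
- **A separation between merging methods (Theorem 4).** Linear and bounded entrywise rules provably lack this property.

**Table I. Earlier results and this paper.**

| Aspect | Earlier results | This paper |
|---|---|---|
| Tasks | Small heterogeneity, disentangled weights, or compatible tasks | Any separated tasks |
| Data-free rules | Bounds in terms of uncontrolled errors | Test error that provably vanishes |
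| Non-linearity | Comparison of upper bounds | Constant gap in risk |

## II. Related Works

### A. Model Merging Methods

Model soups [2] and task arithmetic [3] combine task vectors linearly. TIES [4], DARE [5], AdaMerging [6] and Fisher merging [7] reweight their entries or layers. RegMean [8] matches each layer's outputs, but needs activation covariances computed from data.

WUDI-Merging [9] and ACTMat [10] replace these covariances by the Gram matrices $\Delta_i^\top\Delta_i$ of the task vectors, with strong empirical results; see also [11], [12]. The rule we analyze is theirs, up to task weights and the form of the ridge term. The bound in [9] involves reconstruction constants that are not shown to be small. The bound in [10] is a sum of three angles that are measured experimentally.

**Open Questions:** The rows of $\Delta_i$ are combinations of training activations. Merging needs a quantitative converse for unseen activations, and a proof that the requirements of different tasks are compatible.

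### B. Theory of Model Merging

Ortiz-Jimenez et al. [13] study tasks with disjoint supports and relate task arithmetic to weight disentanglement and localized kernel eigenfunctions. Liu et al. [14] derive disentanglement from task-specific features in a linearized model. For a one-layer transformer on a structured data model, [15] shows that task addition succeeds for irrelevant or aligned tasks and fails for contradictory ones. Moayedikia [16] bounds the loss of linear merging by cross-task curvature.

Our finite-width estimates follow the methods of [17]–[19]. The link between subconvolutive coefficients and multiplication in a kernel space is classical; see [20]. Bounding the output error layer by layer appears in [21].

**Open Questions:** These merging guarantees apply when interference between tasks is already small. To our knowledge, no data-free rule has been proved to remove interference from a deep non-linear network.

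## III. Problem Formulation

**Tasks.** Inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|=1,\ x_d=1/\sqrt2\}$. The last coordinate supplies a bias, and the others may come from any frozen encoder. Task $i\in[N]$ has an input law $\mathcal P_i$ supported on $S_i=S_i^+\cup S_i^-$, with label $y=\pm1$ on $S_i^\pm$. With $\phi(u)=\log(1+e^{-u})$, the risks of a network $f$ are
$$F_i(W)=\mathbb E_{\mathcal P_i}\phi(yf(x;W)),\qquad F=\frac1N\sum_iF_i .$$

**Fine-tuning.** Expert $i$ draws $n_i$ i.i.d. examples and runs SGD from the checkpoint $W_0$, with deterministic step sizes $\eta_{i1},\dots,\eta_{iK_i}$. Each step uses an independent uniform batch of $b_i$ of these examples. Data and batches are independent of the initial network, and the ReLU has derivative $0$ at $0$. The result is $W_i=W_0+\Delta_i$. Put
$$T_i=\sum_k\eta_{ik},\quad T=\max_iT_i,\quad \eta_i=\max_k\eta_{ik},\quad \nu_i=\frac{\eta_i}{b_i}+\frac1{n_i},\quad \nu=\frac1N\sum_i\nu_i .$$
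We assume $T_i\ge1$ throughout.

**Definition 1 (Gram merging).** In each trained layer set $\widehat W=W_0+V$, where
$$V=\Big(\sum_i\Delta_i\Delta_i^\top\Delta_i\Big)\Big(\sum_i\Delta_i^\top\Delta_i+N\mu I\Big)^{-1}.\tag{1}$$
Equivalently, $V$ minimizes
$$J(V)=\frac1N\sum_i\|(V-\Delta_i)\Delta_i^\top\|_F^2+\mu\|V\|_F^2 .$$

The ridge $\mu$ will depend only on the width. The rule therefore uses no data and no fine-tuning hyperparameters, and the merged network is given no task index.

**Definition 2 (Interference).**
$$\mathcal I=\frac1N\sum_i\mathbb E_{x\sim\mathcal P_i}\big|f(x;\widehat W)-f(x;W_i)\big|^2 .$$

Since $\phi$ is 1-Lipschitz,
$$F(\widehat W)\le\frac1N\sum_iF_i(W_i)+\sqrt{\mathcal I}.\tag{2}$$

We study two architectures of width $m$. The matrices $G^\ell$ and $U^\ell$ below have independent $N(0,1)$ entries.

**Model A (deep network, kernel scaling).** Let $L\ge2$, $h^0=x$, and
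$$z^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\sqrt{2/m}\,(z^\ell)_+,\qquad f(x;W)=a^\top\big(h^L(x;W)-h^L(x;G)\big).$$
The output is centered as in [22]. The embedding $W^1=G^1$ and the shared head $a$, a uniform sign vector, are frozen. Layers $2,\dots,L$ are trained. Pretraining may produce any checkpoint with $\|W_0^\ell-G^\ell\|_F\le\rho$. We take $\mu=m^{-1/4}$.

**Model B (residual network, feature-learning scaling).** The stream consists of a logit $f_\ell$ and a vector $\xi_\ell\in\mathbb R^{d'}$, both initially zero. Block $\ell\in[L]$ reads the normalized vector
$$\zeta_\ell=\iota(x,\xi_{\ell-1}),\qquad \iota(x,\xi)=\frac1{\sqrt2}\Big(\frac{(x,\xi)}{\|(x,\xi)\|},\,1\Big),$$
and computes
$$(f_\ell,\xi_\ell)=(f_{\ell-1},\xi_{\ell-1})+\frac1m\sum_{s=1}^ma_s^\ell\,\langle W_s^\ell,h^\ell(\zeta_\ell)\rangle_+,\qquad h^\ell(\zeta)=\sqrt{2/m}\,(U^\ell\zeta)_+ .$$
The output is $f=f_L$. The $U^\ell$ and the independent uniform unit vectors $a_s^\ell\in\mathbb R^{1+d'}$ are frozen. Each row of $W_0^\ell-G^\ell$ has norm at most $\rho$.

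All $W^\ell$ are trained, with step sizes $m\eta_{ik}$. This is the mean-field scaling [23], in which neurons can move by order one. We take $\mu=m^{3/4}$.

## IV. Theoretical Analysis

**Assumption 1 (Separated tasks).** The $2N$ sets $S_i^\pm$ are compact and pairwise disjoint.

Define the ReLU kernels [24] by
$$\kappa_0(t)=\frac12+\frac{\arcsin t}\pi,\quad \kappa_1(t)=\frac1\pi+\int_0^t\kappa_0,\quad k_0=\langle x,x'\rangle,\quad k_\ell=\kappa_1(k_{\ell-1}).$$
Products of kernels are pointwise, and $k\preceq k'$ means that $k'-k$ is positive semidefinite. Let $\chi(x,x')$ be the indicator that $x$ and $x'$ belong to the same task.

**Definition 3 (Task complexity).** The tasks have complexity at most $R\ge1$ if:

1. $\chi\preceq R^2k_1$ on $\bigcup_iS_i$;
2. on each $S_i$ there is a function $g_i$ with $yg_i\ge1$ and $g_i(x)g_i(x')\preceq R^2k_1$.

**Remark 1 (Meaning of the assumptions).** Some separation is needed, because one network cannot reproduce two experts that differ on a shared input. No orthogonality is assumed.

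For example, let $x=(z/2,\mathbf e_i/2,1/\sqrt2)$ consist of a unit content vector $z$ and an instruction token $\mathbf e_i$. Suppose each task is linearly separable in $z$ with margin $\gamma$. Since $k_0\preceq2k_1$, we may take $R^2=8/\gamma^2$ for every $d$ and $N$. This holds even when tasks give opposite labels to the same content.

In statements about Model A, the constants $c,C>0$ depend only on $L$ and $\rho$. All proofs are in the Appendix.

### A. Interference and Excess Risk

The analysis rests on the fact that ReLU kernels absorb multiplication.

**Lemma 1 (Multiplication).** On $\mathcal X$ we have $k_1k_\ell\preceq Ck_\ell$ for $1\le\ell\le L$, with $C$ independent of $d$. Under Assumption 1, the task complexity is finite.

We use this twice. Multiplication by task indicators joins the experts' updates into one matrix of bounded norm. Multiplication by $g_i$ removes the label signs in the gradient, so that $\Delta_i^\top\Delta_i$ controls the activation covariance.

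**Theorem 1 (Lossless merging).** In Model A, let Assumption 1 hold with complexity at most $R$, and let $m\ge\max\{C,d,T^9\}$. For any $p\in(0,1)$, with probability at least $1-p-Le^{-m/2}$,
$$\mathcal I\le Cp^{-3/2}\,\mathcal E,\qquad \mathcal E:=NR^2T^4\big(RT\,m^{-1/8}+\sqrt\nu\big).$$

The Bayes risk is zero, so $F(\widehat W)$ is the excess risk of the merged model.

**Theorem 2 (Excess risk).** If in addition every $\eta_i\le c$, then with probability at least $1-2p-Le^{-m/2}$,
$$F(\widehat W)\le\frac Cp\Big(\frac{R^2}N\sum_i\frac{\log^2(1+T_i)}{T_i}+\sqrt{\mathcal E}+\mathcal E\Big).$$

**Remark 2 (Scaling with hyperparameters).** Longer training lowers the first term and raises the others. At fixed $T_i$, the bound improves with more width, more data, larger batches, smaller steps and fewer tasks. The hyperparameter trends agree in direction with the experiments of [1].

Taking every $T_i$ of order $(m^{-1/8}+\sqrt\nu)^{-1/7}$ makes the risk vanish polynomially in $1/m$ and $\nu$. Task heterogeneity thus leaves no error floor. We do not claim that the exponents are sharp.

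### B. Merging with Feature Learning

In Model B, each expert develops its own internal representation, and no fixed kernel describes training. Formula (1) still works.

**Theorem 3 (Lossless merging with feature learning).** In Model B, fix $L,d',\rho$, an upper bound on $T$, and tasks satisfying Assumption 1. Let $m\to\infty$, $n_i\to\infty$ and $\eta_i\to0$, at any relative speeds and with any batch sizes. Then $\mathcal I\to0$ in probability.

### C. Linear and Entrywise Rules Are Not Lossless

Call an update a *$\Lambda$-mask merge* if in each layer it equals $\sum_iM_i\odot\Delta_i$, where $\odot$ is the entrywise product and all entries of $M_i$ lie in $[-\Lambda,\Lambda]$. The masks may depend on the experts and on the test distributions. For suitable $\Lambda$, this class contains averaging, Fisher merging, TIES and DARE with fixed hyperparameters, and layerwise AdaMerging with bounded coefficients.

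**Theorem 4 (Separation).** Consider Model A with $d=5$ and $\rho=0$. Fix $\Lambda$ and three step-size schedules. There are three tasks satisfying Assumption 1 for which each statement below holds with probability tending to one as $m,n_i,b_i\to\infty$.

1. Every $\Lambda$-mask merge has $F\ge1/30$.
2. For any fixed $\Lambda'$, which may depend on the tasks, every update $\sum_i\lambda_i\Delta_i$ with $|\lambda_i|\le\Lambda'$ has $F\ge1/30$.
3. Gram merging has $F\le C\max_i\log(1+T_i)/T_i$.

For well-trained experts, the last quantity is arbitrarily small.

## V. Conclusion

For wide networks and separated tasks, the weights of ordinary SGD experts suffice to merge them with vanishing loss. One matrix inversion per layer achieves this, while linear and bounded entrywise rules cannot.

The results assume noiseless binary labels, plain SGD, and checkpoints at bounded distance from a Gaussian initialization. The widths they require are far above practical ones, and Theorem 3 gives no rate. Sharp exponents, label noise, adaptive optimizers and attention remain open.

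## Appendix

### A. Preliminary Lemmas

A prime denotes evaluation at $x'$. We use three standard facts.

- Multiplying by a positive semidefinite kernel preserves $\preceq$. A kernel inequality implies the same inequality for the integral operators.
- Every smooth even function $g$ on the unit sphere belongs to the reproducing kernel Hilbert space $\mathcal H$ of $k_1$ [25]. For $g\in\mathcal H$ we have $gg'\preceq\|g\|_{\mathcal H}^2k_1$.
- (Douglas [26].) If bounded operators satisfy $XX^*\preceq c^2YY^*$, then for every $u$ there is $w$ with $Yw=Xu$ and $\|w\|\le c\|u\|$.

**Proof of Lemma 1.** Integrating the arcsine series gives
$$\kappa_1(t)=t/2+\kappa_{\rm ev}(t),\qquad \kappa_{\rm ev}(t)=\sum_{j\ge0}c_jt^{2j},\qquad c_j\asymp(1+j)^{-5/2}.$$
In each term of $\sum_{l\le j}c_lc_{j-l}$, one index is at least $j/2$. This sum is therefore at most $Cc_j$, and $\kappa_{\rm ev}(k_0)^2\preceq C\kappa_{\rm ev}(k_0)$.

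The bias coordinate gives $k_0\succeq1/2$, so $k_0/2\preceq k_0^2\preceq C\kappa_{\rm ev}(k_0)$. Hence $\kappa_{\rm ev}(k_0)\preceq k_1\preceq C\kappa_{\rm ev}(k_0)$, and $k_1^2\preceq Ck_1$.

Suppose $k_1k_\ell\preceq Ck_\ell$. Then $k_1k_\ell^j\preceq Ck_\ell^j$ for all $j\ge1$. Summing the series of $\kappa_1$ gives $k_1k_{\ell+1}\preceq k_1/\pi+Ck_{\ell+1}$. Since $k_j\preceq2k_{j+1}$ for every $j$, we have $k_1\preceq2^\ell k_{\ell+1}$. This completes the induction.

Finally, $\mathcal X$ and $-\mathcal X$ are disjoint. Under Assumption 1, the labels and the task indicators therefore extend to smooth even functions. These lie in $\mathcal H$, so $R$ is finite. ∎

**Lemma 2 (Joining the updates).** Let $\pi$ be a finitely supported measure on $\bigcup_iS_i$, let $h$ take values in $\mathbb R^m$, and let $1\le\ell\le L$. Suppose $\|\langle h,h'\rangle-k_\ell\|_{L^2(\pi\otimes\pi)}\le\bar e$ and $\sum_i\|\Delta_i\|_F^2\le B^2$. Then some $V^\circ$ satisfies
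$$\|V^\circ\|_F^2\le CR^2B^2,\qquad \sum_i\int_{S_i}\|(V^\circ-\Delta_i)h\|^2d\pi\le CR^2B^2\bar e .$$

*Proof.* Define $H:\mathbb R^m\to L^2(\pi)$ by $Hv=\langle v,h\rangle$. Let $Q_i$ be multiplication by $\mathbf 1_{S_i}$, and let $K$ be the integral operator of $k_\ell$. Then $\|HH^*-K\|\le\bar e$.

The operator $\sum_iQ_iKQ_i$ has kernel $\chi k_\ell\preceq R^2k_1k_\ell\preceq CR^2k_\ell$. Therefore
$$\sum_iQ_iHH^*Q_i\preceq CR^2K+\bar eI\preceq CR^2(HH^*+\bar eI).$$
By Douglas's lemma, for any $v_1,\dots,v_N$ there are $v$ and $\psi$ with
$$\sum_iQ_iHv_i=Hv+\sqrt{\bar e}\,\psi,\qquad \|v\|^2+\|\psi\|^2\le CR^2\sum_i\|v_i\|^2 .$$
Apply this to the $s$-th rows of the $\Delta_i$ to obtain the $s$-th row of $V^\circ$, and sum over $s$. ∎

**Notation for Model A.** Let $D^\ell$ be the diagonal matrix of the gates $\mathbf 1[z^\ell>0]$. Backpropagation computes
$$\beta^L=a,\qquad \delta^\ell=\sqrt{2/m}\,D^\ell\beta^\ell,\qquad \beta^{\ell-1}=(W^\ell)^\top\delta^\ell,\qquad \nabla_{W^\ell}f=\delta^\ell(h^{\ell-1})^\top .$$
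Quantities without a weight argument are evaluated at $G$. Put $\varepsilon=m^{-1/8}$ and $q_\ell=\prod_{j=\ell}^L\kappa_0(k_{j-1})$. The series of $\kappa_0$ has nonnegative coefficients and begins $1/2+t/\pi$, so
$$q_\ell\succeq c,\qquad q_\ell\succeq c\,k_{\ell-1}.\tag{3}$$

Let $\mathcal G$ be the event that $\|G^\ell\|\le3\sqrt m$ for all $\ell$. It has probability at least $1-Le^{-m/2}$. If all layers of $W$ and $\tilde W$ have operator norm at most $C\sqrt m$, then their vectors $h^\ell,\delta^\ell$ have bounded norm, and induction over layers gives
$$\|z^\ell(x;W)-z^\ell(x;\tilde W)\|\le C\sum_{j\ge2}\|(W^j-\tilde W^j)h^{j-1}(x;\tilde W)\|.\tag{4}$$
The same bound holds for the differences of $\sqrt m\,h^\ell$ and of $f$.

Gradients are thus bounded. By induction over steps, on $\mathcal G$ every iterate satisfies $\|W^\ell-G^\ell\|_F\le C_0T$. It therefore lies in
$$\mathcal B=\{W:\max_\ell\|W^\ell-G^\ell\|_F\le C_0m^{1/9}\}.$$

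**Lemma 3 (Finite width).** Define, with maxima over $2\le\ell\le L$,
$$e_1(x,x')=\max_\ell\big(|\langle h^{\ell-1},h'^{\ell-1}\rangle-k_{\ell-1}|+|\langle\delta^\ell,\delta'^\ell\rangle-q_\ell|\big),$$
$$e_2(x)=\sup_{W\in\mathcal B}\max_\ell\big(\|h^{\ell-1}(x;W)-h^{\ell-1}(x)\|+\|\delta^\ell(x;W)-\delta^\ell(x)\|\big).$$
For all fixed $x,x'$, we have $\mathbb Ee_1^2\le C\varepsilon^4$ and $\mathbb E[e_2^2\mathbf 1_{\mathcal G}]\le C\varepsilon^2$.

*Proof.* Write $X=O(t)$ if each moment of $\|X\|/t$ is bounded uniformly in $m,d,x,x'$. Such bounds multiply, and $G^\ell=O(\sqrt m)$. By Rosenthal's inequality, an average of $m$ conditionally i.i.d. $O(1)$ variables is within $O(m^{-1/2})$ of its conditional mean.

*Forward pass.* Condition on the layers before $\ell$, and let $t$ be the cosine between $h^{\ell-1}$ and $h'^{\ell-1}$. Then $\langle h^\ell,h'^\ell\rangle$ is such an average, with mean $\|h^{\ell-1}\|\|h'^{\ell-1}\|\kappa_1(t)$. As $\kappa_1$ is Lipschitz, induction gives $\langle h^\ell,h'^\ell\rangle=k_\ell+O(m^{-1/2})$.

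In particular, $\|h^\ell\|\ge1/2$ outside an event of superpolynomially small probability, which affects none of the estimates. Since $\kappa_0$ is $\frac12$-Hölder,
$$\tfrac2m\operatorname{tr}(D^\ell D'^\ell)=\kappa_0(t)+O(m^{-1/2})=\kappa_0(k_{\ell-1})+O(m^{-1/4}).\tag{5}$$
For $\ell=L$, the left side equals $\langle\delta^L,\delta'^L\rangle$.

*Backward pass.* Let $\Pi$ project onto the span of $h^{\ell-1}$ and $h'^{\ell-1}$. Condition on $a$, on $G^\ell\Pi$ and on all other layers. This fixes every gate, and also $\delta^\ell$ and $\delta'^\ell$. For an independent copy $\hat G$ of $G^\ell$, the matrix $\tilde G=G^\ell(I-\Pi)+\hat G\Pi$ is conditionally standard Gaussian, and
$$\beta^{\ell-1}=\tilde G^\top\delta^\ell+\Pi(G^\ell)^\top\delta^\ell-\Pi\hat G^\top\delta^\ell .$$
The last term is $O(1)$ because $\Pi$ has rank at most two. The middle term equals $Ma$, where $M$ is independent of $a$, has rank at most two, and has norm $O(1)$. It is $O(1)$ by Khintchine's inequality.

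The coordinates of $\tilde G^\top\delta^\ell$ are conditionally i.i.d. Gaussian. Hence
$$\langle\delta^{\ell-1},\delta'^{\ell-1}\rangle=\tfrac2m\operatorname{tr}(D^{\ell-1}D'^{\ell-1})\,\langle\delta^\ell,\delta'^\ell\rangle+O(m^{-1/2}).$$
With (5), this proves $e_1=O(\varepsilon^2)$.

*Perturbation.* Work on $\mathcal G$ and put $\tau=m^{-7/27}$. The number of coordinates with $|z^\ell_s|\le\tau$ is $O(m\tau)$. By (4), any $W\in\mathcal B$ changes at most $Cm^{2/9}/\tau^2=Cm\tau$ other gates.

By the backward step, $\beta^\ell$ is a vector with largest entry $O(\sqrt{\log m})$ plus a vector of norm $O(1)$. Thus, uniformly over $\mathcal B$,
$$\|(D^\ell(W)-D^\ell)\beta^\ell\|^2=O(m\tau\log m).$$
The backpropagation recursion now gives
$$\|\delta^\ell(W)-\delta^\ell\|\le O(\sqrt{\tau\log m})+C\|\delta^{\ell+1}(W)-\delta^{\ell+1}\|+Cm^{1/9-1/2},$$
where only the first term is present for $\ell=L$. As $\tau\log m\le C\varepsilon^2$, this and (4) prove the bound on $e_2$. ∎

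### B. Proof of Theorem 1

Work on $\mathcal G$. Fix a trained layer $\ell$ and write $h=h^{\ell-1}$ and $\delta=\delta^\ell$.

Let $\pi_i$ put mass $\eta_{ik}/b_i$ on each example used at step $k$ of expert $i$. It has total mass $T_i$ and is independent of the network. Let $\omega_i\le\pi_i$ multiply each of these masses by the value of $\alpha=-\phi'(yf)\in(0,1)$ at that step. Then
$$\Delta_i=\sum_k\frac{\eta_{ik}}{b_i}\sum_{x\in\text{batch }k}\alpha\,y\,\delta(x;W_{ik})\,h(x;W_{ik})^\top,\tag{6}$$
where $W_{ik}$ is the iterate at which step $k$ is taken.

**Step 1: Random errors.** Take the shortest initial run of steps whose step sizes sum to at least one. Let $\hat\Sigma_i$ be the average of $hh^\top$ under the corresponding part of $\pi_i$, normalized to mass one. During these steps $|f|\le C$ by (4), so $\alpha\ge c$. Therefore
$$\hat\Sigma_i\preceq C\int hh^\top d\omega_i.\tag{7}$$
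Let $s_i$ be the maximum over layers of $\|\hat\Sigma_i-\mathbb E_{\mathcal P_i}hh^\top\|_F$. The batches contribute variance at most $C\eta_i/b_i$, and the dataset at most $C/n_i$. Thus $\mathbb E[s_i^2\mathbf 1_{\mathcal G}]\le C\nu_i$.

Put $\pi=\frac1{NT}\sum_i\pi_i$ and $\bar e=\|e_1\|_{L^2(\pi\otimes\pi)}$, and define
$$\theta_i=\Big(\iint e_1\,d\pi_i\,d\pi_i\Big)^{1/2}+\int e_2\,d\pi_i,\qquad Z=1+\frac{\bar e}{\varepsilon^2}+\frac1N\sum_i\Big(\frac{\theta_i^2}{T^2\varepsilon^2}+\frac{s_i^2}\nu\Big).$$
Lemma 3 gives $\mathbb E[Z\mathbf 1_{\mathcal G}]\le C$.

**Step 2: The merging objective is small.** By (4) and (6), every matrix $E$ satisfies
$$\|E\Delta_i^\top\|_F^2\le CT\int\|Eh\|^2d\pi_i+C\|E\|_F^2T^4/m .$$
Put $A=NR^2T^4$ and take $V^\circ$ from Lemma 2 with $B^2=CNT^2$. Since $\mu=\varepsilon^2\ge T^2/m$,
$$J(V)\le J(V^\circ)\le CA(\bar e+T^2/m+\varepsilon^2)\le CA\varepsilon^2Z .$$
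Hence the matrices $E_i=V-\Delta_i$ satisfy
$$\|E_i\|_F^2\le CAZ,\qquad \frac1N\sum_i\|E_i\Delta_i^\top\|_F^2\le CA\varepsilon^2Z.\tag{8}$$

**Step 3: The task vector controls the activations.** We claim that for all $v\in\mathbb R^m$,
$$\int\langle v,h\rangle^2d\omega_i\le CR\,\|v\|\big(\|\Delta_iv\|+\theta_i\|v\|\big).\tag{9}$$
Put $\psi=y\langle v,h\rangle$, so that $|\psi|\le C\|v\|$. Since $yg_i\ge1$,
$$\int\langle v,h\rangle^2d\omega_i\le\int g_i\psi\,\langle v,h\rangle\,d\omega_i\le\|v\|\,\Big\|\int g_i\psi h\,d\omega_i\Big\| .$$
We have $|g_i|\le R$. By Lemma 1 and (3), we also have $g_ig_i'k_{\ell-1}\preceq R^2k_1k_{\ell-1}\preceq CR^2q_\ell$. Therefore
$$\begin{aligned}\Big\|\int g_i\psi h\,d\omega_i\Big\|^2&\le\iint\psi\psi'g_ig_i'k_{\ell-1}\,d\omega_i\,d\omega_i+CR^2\theta_i^2\|v\|^2\\&\le CR^2\Big(\iint\psi\psi'q_\ell\,d\omega_i\,d\omega_i+\theta_i^2\|v\|^2\Big)\\&\le CR^2\Big(\Big\|\int\psi\,\delta\,d\omega_i\Big\|^2+\theta_i^2\|v\|^2\Big).\end{aligned}$$
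By (6), $\int\psi\,\delta\,d\omega_i$ is within $C\theta_i\|v\|$ of $\Delta_iv$. This proves (9).

**Step 4: Test inputs and outputs.** Sum (9) over the rows of $E_i$ and use (7):
$$\mathbb E_{\mathcal P_i}\|E_ih\|^2\le CR\|E_i\|_F\|E_i\Delta_i^\top\|_F+(CR\theta_i+s_i)\|E_i\|_F^2 .$$
By (8) and Cauchy–Schwarz, the average over $i$ is at most
$$CAZ^{3/2}(RT\varepsilon+\sqrt\nu)=CZ^{3/2}\mathcal E .$$

The inequality $J(V)\le J(0)\le CT^4$ gives $\|V\|_F\le CT^2/\varepsilon\le C\sqrt m$. We may therefore apply (4), first to $\widehat W,W_i$ and then to $W_i,G$:
$$|f(x;\widehat W)-f(x;W_i)|\le C\sum_\ell\Big(\|E_i^\ell h^{\ell-1}(x)\|+\|E_i^\ell\|_F\frac T{\sqrt m}\Big).$$
Hence $\mathcal I\le CZ^{3/2}\mathcal E$. Markov's inequality for $Z\mathbf 1_{\mathcal G}$ completes the proof. ∎

### C. Proof of Theorem 2

We bound each expert's risk using nonexpansiveness [27] and a margin comparator [28]. Let $\Phi(x)=\nabla_Wf(x;G)$, taken over the trained layers, and let $\Theta=\sum_{\ell\ge2}q_\ell k_{\ell-1}$. On $\mathcal G$, for $G+w\in\mathcal B$,
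$$|\langle\Phi,\Phi'\rangle-\Theta|\le Ce_1,\qquad |f(x;G+w)-\langle w,\Phi(x)\rangle|\le C\|w\|e_2(x).\tag{10}$$
The second bound follows by integrating the gradient along the segment.

The linearized loss $\phi(y\langle w,\Phi\rangle)$ is convex, $C$-Lipschitz and $C$-smooth. Gradient steps of size at most $c$ on any average of such losses are nonexpansive. Starting from $W_0-G$ with expert $i$'s schedule, consider four final iterates:

- $w_1$, from the true run;
- $w_2$, from linearized SGD with the same batches;
- $w_3$, from gradient descent on the linearized empirical risk;
- $w_4$, from gradient descent on the linearized population risk $\tilde F_i$.

Nonexpansiveness lets us add the errors of individual steps. With expectations restricted to $\mathcal G$,
$$\|w_1-w_2\|\le CT\!\int e_2\,d\pi_i,\qquad \mathbb E\|w_2-w_3\|^2\le C\sum_k\frac{\eta_{ik}^2}{b_i},\qquad \mathbb E\|w_3-w_4\|\le\frac{CT}{\sqrt{n_i}} .$$
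The first bound uses (10). The second uses that batch noise is conditionally centered. The third evaluates the gradient error along the population trajectory, which is independent of the data.

By (3), $g_ig_i'\preceq CR^2\Theta$. Put $\bar e_i=\|e_1\|_{L^2(\mathcal P_i\otimes\mathcal P_i)}$. Douglas's lemma, used as in Lemma 2, gives $u$ with
$$\|u\|\le CR,\qquad \|\langle u,\Phi\rangle-g_i\|_{L^2(\mathcal P_i)}\le CR\sqrt{\bar e_i}.$$
With $\lambda=\log(1+T_i)$, the standard bound for smooth convex gradient descent yields
$$\tilde F_i(w_4)\le\tilde F_i(\lambda u)+\frac{\|\lambda u-(W_0-G)\|^2}{2T_i}\le\frac{CR^2\lambda^2}{T_i}+CR\lambda\sqrt{\bar e_i}.$$
Combining these estimates with (10) and Lemma 3,
$$\mathbb E[F_i(W_i)\mathbf 1_{\mathcal G}]\le\frac{CR^2\lambda^2}{T_i}+C\big(RT^2\varepsilon+T\sqrt{\nu_i}\big).$$
The last term averages to at most $C\mathcal E$. Markov's inequality, (2) and Theorem 1 finish the proof. ∎

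### D. Proof of Theorem 3

Constants may now depend on everything fixed in the theorem. With probability tending to one, all $\|U^\ell\|,\|G^\ell\|\le3\sqrt m$, so that each $h^\ell$ is bounded and Lipschitz, and
$$\sup_{\zeta,\zeta'}|\langle h^\ell(\zeta),h^\ell(\zeta')\rangle-k_1(\zeta,\zeta')|\le Cm^{-1/4}.\tag{11}$$
To obtain (11), apply the forward moment bounds of Lemma 3 on a net of mesh $m^{-1/4}$, which has polynomial size. We work on this event.

**Step 1: A priori bounds.** Let $r_\ell$ be the largest row norm of $W^\ell-G^\ell$ over all experts and steps. The output and Jacobian of block $\ell$ have norm at most $C(1+r_\ell)$.

No block reads the logit. The backpropagated vector at the output of block $\ell$ therefore has the form $(1,\vartheta)$, with $\|\vartheta\|$ bounded in terms of $r_{\ell+1},\dots,r_L$. Row $s$ of the task vector in this block is
$$\Delta_{i,s}=\sum_k\frac{\eta_{ik}}{b_i}\sum_{x\in\text{batch }k}\alpha\,y\,\langle a_s,(1,\vartheta)\rangle\,\mathbf 1[\langle W_s,h(\zeta)\rangle>0]\,h(\zeta),\tag{12}$$
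with all quantities evaluated at step $k$. The same formula holds for partial sums, so downward induction from $\ell=L$ gives $r_\ell\le C$.

Throughout training, the stream and $\vartheta$ are consequently bounded, and $\alpha\ge c$. The stream is $C$-Lipschitz in $x$, and also in the weights under the maximum row norm.

Fix a block. Its inputs from task $i$ lie in $\tilde S_i^\pm=\iota(S_i^\pm\times\{\|\xi\|\le C\})$. The map $\iota$ is injective because $\|x\|=1$. These sets therefore satisfy Assumption 1 in dimension $d+d'+1$.

**Step 2: The merging objective is small.** Let $\pi_i$ put mass $\eta_{ik}/b_i$ on each block input $\zeta$ occurring at step $k$. Divide $\Delta_i$, $V$ and $E_i=V-\Delta_i$ by $\sqrt m$, and mark the results with bars. Then $\bar V$ minimizes $J$ for the $\bar\Delta_i$, with ridge $m^{-1/4}$.

By (12), $\|\bar\Delta_i\|_F\le C$ and $\|E\bar\Delta_i^\top\|_F\le C\int\|Eh\|\,d\pi_i$ for every $E$. Lemma 2 and (11) give $J(\bar V)\le Cm^{-1/4}$. Hence
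$$\|\bar E_i\|_F\le C,\qquad \|\bar E_i\bar\Delta_i^\top\|_F\le Cm^{-1/8}.\tag{13}$$

**Step 3: Some neurons stay local throughout training.** Fix $r>0$ with $2r<\operatorname{dist}(\tilde S_i^+,\tilde S_i^-)$. Cover $\tilde S_i^+\cup\tilde S_i^-$ by finitely many balls $B(\zeta_0,r)$ centered in that set, and fix one center.

Smooth bump functions belong to $\mathcal H$, so they are uniform limits of finite sums $\sum_jc_jk_1(\zeta^{(j)},\cdot)$. By (11), for large $m$ there is a vector $w=\sum_jc_jh(\zeta^{(j)})$ of norm at most $C_r$ such that
$$\langle w,h\rangle\ge1\ \text{ on }B(\zeta_0,r),\qquad \langle w,h\rangle\le-1\ \text{ outside }B(\zeta_0,2r).$$

By Dudley's entropy bound, there is a constant $M_0$ for which the symmetric set
$$\mathcal K=\{g:\sup_\zeta|\langle g,h(\zeta)\rangle|\le M_0\}$$
has Gaussian measure at least $1/2$. By Step 1, choose a constant $M$ exceeding $M_0+|\langle W_s-G_s,h(\zeta)\rangle|$ for every iterate, row and $\zeta$.

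Call row $s$ *local* if $G_s\in Mw+\mathcal K$ and $\langle a_s,(1,\vartheta)\rangle\ge1/2$ for all $\|\vartheta\|\le C$. By symmetry of $\mathcal K$ and the Gaussian shift formula, the first condition has probability at least $\frac12e^{-M^2\|w\|^2/2}$. The second holds on a fixed spherical cap.

Rows are independent given $U^\ell$. With probability tending to one, every center therefore has at least $c_rm$ local rows, where $c_r>0$.

**Step 4: The task vector controls the activations.** At every step, the gate of a local row is open on $B(\zeta_0,r)$ and closed outside $B(\zeta_0,2r)$. The label of task $i$ is constant on the larger ball. By (12),
$$\Delta_{i,s}=\pm\int h\,d\omega,$$
where $\omega$ is a positive measure on $B(\zeta_0,2r)$ and $\omega\ge c\pi_i$ on $B(\zeta_0,r)$. Since $h$ is Lipschitz, every $v$ satisfies
$$\|\bar\Delta_iv\|\ge c\sqrt{c_r}\;\pi_i(B(\zeta_0,r))\,\big(|\langle v,h(\zeta_0)\rangle|-Cr\|v\|\big)_+ .$$
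Partition the support of $\pi_i$ among the balls and sum. This gives
$$\int|\langle v,h\rangle|\,d\pi_i\le Cr\|v\|+C_r\|\bar\Delta_iv\| .$$
Use $|\langle v,h\rangle|\le C\|v\|$, sum over the rows of $\bar E_i$, and apply (13):
$$\int\|\bar E_ih\|^2d\pi_i\le Cr+C_rm^{-1/8}.$$
As $r$ is arbitrary, the left side tends to zero in probability.

**Step 5: Test inputs and outputs.** The function $\Psi(x)=\|\bar E_ih(\zeta(x;W_i))\|^2$ is bounded by $C$ and $C$-Lipschitz. Fix $\tau\in(0,1)$ and take the shortest final run of steps whose step sizes sum to at least $\tau$. The sum is eventually at most $2\tau$, so during this run the block inputs are within $C\tau$ of their final values.

Let $\hat{\mathcal P}$ be the normalized weighted empirical law of the examples in this run. The $\hat{\mathcal P}$-average of any fixed bounded function is unbiased, with variance at most $C(\eta_i/\tau+1/n_i)$. By Arzelà–Ascoli, these averages converge in probability uniformly over bounded $C$-Lipschitz functions. Therefore
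$$\mathbb E_{\mathcal P_i}\Psi\le o_P(1)+C\tau+\frac1\tau\int\|\bar E_ih\|^2d\pi_i .$$
Step 4 and the arbitrariness of $\tau$ show that $\mathbb E_{\mathcal P_i}\Psi\to0$ in probability.

By (13), the merged blocks are $C$-Lipschitz. On the expert's own block input, the merged and expert blocks differ by at most $\sqrt{\Psi(x)}$. Induction over blocks gives
$$|f(x;\widehat W)-f(x;W_i)|^2\le C\sum_\ell\Psi^\ell(x),$$
and so $\mathcal I\to0$ in probability. ∎

### E. Proof of Theorem 4

**Step 1: The tasks.** Let $I_1=\{1,2,3\}$, $I_2=\{1,2\}$ and $I_3=\{2,3\}$. For $\gamma\in(0,0.1)$, let task $i$ be uniform on the points
$$x_{i,j,\sigma}=\tfrac1{\sqrt2}\big(\sigma\cos(i\gamma)\,\mathbf e_j+\sin(i\gamma)\,\mathbf e_4+\mathbf e_5\big),\qquad j\in I_i,\ \sigma=\pm1 .$$
The label is $\sigma$ in task 1, and $-\sigma$ in tasks 2 and 3. The points are distinct, so Assumption 1 holds. Each has weight at least $1/18$ in $F$.

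Regard $\Theta$ as a function of the inner product. It is continuous, and $\Theta(1)>\Theta(0)$.

**Step 2: The experts.** There are finitely many points and steps. By Lemma 3, (10) and the law of large numbers, induction over steps shows that the logits converge in probability to those of population gradient descent with kernel $\Theta$.

By symmetry, all points of task $i$ have the same limiting margin $u_k$, where
$$u_0=0,\qquad u_k=u_{k-1}+\frac{\eta_{ik}\,\Gamma_i}{1+e^{u_{k-1}}},\qquad \Gamma_i=\mathbb E_{\mathcal P_i\otimes\mathcal P_i}[yy'\Theta].$$
Since $\Theta\succeq ck_0$, we have $\Gamma_i\ge c\|\mathbb E_{\mathcal P_i}yx\|^2\ge c'$, uniformly in $\gamma$.

The margins increase, so the final margin $u$ satisfies $u(1+e^u)\ge c'T_i$. Hence $\phi(u)\le C\log(1+T_i)/T_i$. Theorem 1 and (2) give statement 3.

The same induction gives deterministic numbers $t_i>0$ such that, in probability,
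$$\Big\|\Delta_i-t_i\sum_{x\in S_i}y(x)\Phi(x)\Big\|\to0.\tag{14}$$

**Step 3: Masks.** A $\Lambda$-mask merge has norm at most $C\Lambda T$. Take $x=x_{1,1,+}$ and $x'=x_{2,1,+}$. By (10), uniformly over all such merges,
$$|f(x)-f(x')|\le C\Lambda T\sqrt{\Theta(1)-\Theta(\langle x,x'\rangle)}+o_P(1).$$
For small enough $\gamma$, this is at most $1/2$ with probability tending to one. The two labels are opposite, so the two losses sum to at least $2\log2-1/2$. Thus $F\ge(2\log2-1/2)/18>1/30$, which is statement 1.

**Step 4: Linear combinations.** Put $c_i=\lambda_it_i$. By (10) and (14), the merged logits converge, uniformly over $|\lambda_i|\le\Lambda'$, to
$$g_c(x)=\sum_ic_i\sum_{x'\in S_i}y(x')\,\Theta(\langle x,x'\rangle).$$
At $\gamma=0$ the points $x_{i,j,+}$ do not depend on $i$. The values of $g_c$ there, for $j=1,2,3$, are
$$\big(\Theta(1)-\Theta(0)\big)\,\big(c_1-c_2,\ \ c_1-c_2-c_3,\ \ c_1-c_3\big).$$
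This linear map of $c$ is invertible, so one of the three values has magnitude at least a fixed multiple of $\|c\|$.

By continuity, there is $\gamma_0>0$, independent of $c$, with the following property. For $\gamma<\gamma_0$ and $c\ne0$, some $j$ has all its values $g_c(x_{i,j,+})$ of the same sign. Both labels occur among these points, so one of them has limiting loss at least $\log2$. The same holds when $c=0$.

Therefore $F\ge(\log2)/18-o_P(1)$ uniformly, and $(\log2)/18>1/30$. Choosing $\gamma$ small enough for both Steps 3 and 4 completes the proof. ∎
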